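# Rigidity of Simultaneous Bayesian Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian quantile regression needs a likelihood, which the quantile model does not supply. For one quantile level the asymmetric Laplace density fills this gap: it has few parameters, and its posterior finds the correct plane even when the error distribution is wrong. We show that no such device exists for two or more levels. Consider any prior with one regular density in its Kullback-Leibler support. If its posterior is consistent for two quantile planes at all regular distributions having such planes, then it must learn the whole conditional density, however non-linearly that density depends on the covariates. Its marginal likelihood for the planes must also agree, to exponential order, with a conditional form of Jeffreys' substitution likelihood. All consistent priors therefore have the same target under misspecification. Unless the design is saturated, each of their planes can be made inconsistent by non-linearity at the other levels. Finally, we show that a likelihood of dimension $d$ has worst-case bias of order at least $d^{-2}$ over Lipschitz error densities, and that this order is attained. The results are applied to quantile pyramids and to models that are linear at every level.

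## 1 Introduction

The linear quantile regression model of Koenker and Bassett (1978) states that the $\tau$-th conditional quantile of a response $Y$, given a covariate $X=x\in\mathbb R^P$, is
$$Q_Y(\tau|x)=\beta^0_\tau+x'\beta_\tau .$$
The coefficients are usually estimated by minimising the check loss $\rho_\tau(e)=e(\tau-1\{e<0\})$, summed over the residuals. Nothing else about the conditional distribution has to be modelled. Yu and Moyeed (2001) brought this economy to Bayesian inference through the asymmetric Laplace density $\tau(1-\tau)e^{-\rho_\tau}$, and Sriram et al. (2013) proved that the resulting posterior is consistent under misspecification. Komunjer (2005) characterised the densities whose quasi-maximum likelihood estimator is consistent for one quantile, as Gourieroux et al. (1984) had done for the mean.

When several levels are wanted, a joint model prevents crossing and shares information between them. Tokdar and Kadane (2012), Reich and Smith (2013) and Yang and Tokdar (2017) take all quantiles to be linear. Feng et al. (2015) interpolate a density between finitely many planes. Rodrigues et al. (2016) obtain a closed-form likelihood from the quantile pyramids of Hjort and Walker (2009). They state a consistency result for pyramids of growing depth, and report that shallow pyramids already perform well. This raises the question of how much of the conditional distribution a Bayesian must model in order to get a few quantile planes right.

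Earlier work gives some warnings. Hjort and Walker (2009) show that a pyramid of fixed depth converges to a least false parameter. Sriram et al. (2016) find that a product of asymmetric Laplace densities is a consistent pseudo-likelihood, but that its normalised version is misleading. Han et al. (2026) show that a working density with the correct quantile need not target that quantile. Fissler and Ziegel (2016) prove that regular consistent loss functions for several quantiles are additive, and Dimitriadis et al. (2022) deduce an efficiency gap for M-estimators. These results concern particular likelihoods, or losses that depend on the quantiles alone. They leave open what can be achieved with nuisance parameters and a well chosen prior.

This paper answers the question for arbitrary priors. First, we prove a converse to the theorem of Schwartz (1965): consistency for two planes forces the prior to learn every regular conditional density that has such planes. Second, we identify the marginal likelihood that all consistent priors must share. Third, we show that no joint prior, even a nonparametric one, is robust level by level in the way that separate fits are. Finally, we find the sharp order of the bias of finite-dimensional likelihoods.

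Section 2 describes the setting and Section 3 states the results. Section 4 applies them to existing models, and Section 5 is a discussion. Proofs are given in the Appendix.

## 2 Priors on quantile planes

Let $(X_i,Y_i)$, $i\ge1$, be independent, where $X_i$ has distribution $G$ with support $\mathcal X\subset\mathbb R^P$, and $Y_i$ has conditional density $p(y|x)$. The case $P=0$ is allowed. Integrals written without a differential are taken with respect to $G(dx)\,dy$, and $d_{KL}(p,f)=\int p\log(p/f)$.

Fix levels $0=\tau_0<\tau_1<\dots<\tau_T<\tau_{T+1}=1$, and put $\pi_j=\tau_{j+1}-\tau_j$ and $\pi_*=\min_j\pi_j$. A *plane* is an affine function on $\mathcal X$. Let $\mathcal B$ be the set of tuples of planes $q=(q_1,\dots,q_T)$ with $q_1<\dots<q_T$ on $\mathcal X$. The *cells* of $q$ at $x$ are the intervals $(q_j(x),q_{j+1}(x)]$, $j=0,\dots,T$, where $q_0=-\infty$ and $q_{T+1}=\infty$. A conditional density *has planes* $q$ if it gives mass $\pi_j$ to cell $j$ at every $x$.

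Let $\Pi$ be a prior on a jointly measurable family of conditional densities $f_\theta$. We use the following conditions.

**(A)** The set $\mathcal X$ is compact and is not contained in a hyperplane.

**(B)** Each $f_\theta$ has planes $q^\theta\in\mathcal B$, depending measurably on $\theta$.

**(C)** Some continuous, strictly positive $f_0$ that has planes is in the Kullback-Leibler support, that is, $\Pi\{d_{KL}(f_0,f_\theta)\le\eta\}>0$ for all $\eta>0$.

Typically $f_0$ is the distribution on which the prior is centred. No smoothness, compactness or entropy condition is placed on the model.

Let $\mathcal D$ be the set of conditional densities $p$ for which $\log(p/f_0)$ is bounded. Let $\mathcal P\subset\mathcal D$ consist of those that have planes, which we denote by $q^p$. The posterior is *consistent for the planes* at $p\in\mathcal P$ if the posterior probability of every neighbourhood of $q^p$ tends to one in probability under $p$.

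Write $p^{(n)}=\prod_{i\le n}p(Y_i|X_i)$. The marginal likelihood of a Borel set $A\subset\mathcal B$ is
$$m_n^A=\int_{\{q^\theta\in A\}}f_\theta^{(n)}\,\Pi(d\theta),\qquad m_n=m_n^{\mathcal B}.$$
If $\hat f_k$ is the posterior predictive density after $k$ observations, then
$$R_n(p):=\mathbb E_p\log\frac{p^{(n)}}{m_n}=\sum_{k=0}^{n-1}\mathbb E_p\,d_{KL}(p,\hat f_k).$$
We say that $\Pi$ *learns* $p$ if $R_n(p)=o(n)$. This is the consistency in information of Barron (1987). Jensen's inequality gives
$$R_n(f_0)\le n\eta-\log\Pi\{d_{KL}(f_0,f_\theta)\le\eta\},\tag{1}$$
so under (C) the prior learns $f_0$.

The negative part of $\log(p^{(n)}/m_n)$ has expectation at most one. Hence learning $p$ implies $\log(p^{(n)}/m_n)=o_P(n)$. This is the bound on the denominator of the posterior used in Schwartz's argument. Combined with Hoeffding's tests, it shows that the posterior of $\int\psi f_\theta$ concentrates at $\int\psi p$ for every bounded measurable $\psi$.

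## 3 Posterior consistency for several planes

### 3.1 Consistency and the marginal likelihood

For $p\in\mathcal D$ and $q\in\mathcal B$, let $P_j(q,x)$ be the mass that $p(\cdot|x)$ gives to cell $j$, and define
$$K_p(q)=\int\sum_{j=0}^T P_j(q,x)\log\frac{P_j(q,x)}{\pi_j}\,G(dx).$$
Our main result is the following.

**Proposition 1.** *Let $T\ge2$. Under (A)–(C) the following are equivalent.*

*(i) The posterior is consistent for the planes at every continuous $p\in\mathcal P$.*

*(ii) The prior learns every $p\in\mathcal P$.*

*(iii) For every $p\in\mathcal D$ and every non-empty open $A\subset\mathcal B$,*
$$\frac1n\log\frac{m_n^A}{p^{(n)}}\longrightarrow-\inf_{A}K_p\qquad\text{in probability under }p.$$

Statement (i) concerns $(P+1)T$ numbers. Statement (ii) concerns densities whose shape between the planes is arbitrary, in $x$ as well as in $y$. Statement (iii) also covers distributions whose quantiles are not linear, and gives
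$$\frac1n\log\Pi(q^\theta\in A\mid\text{data})\longrightarrow-\Big(\inf_AK_p-\inf_{\mathcal B}K_p\Big).\tag{2}$$
The right side depends on neither the model nor the prior.

Without covariates, let $N_j$ be the number of observations in cell $j$. Stirling's formula gives
$$\frac{n!}{N_0!\cdots N_T!}\prod_j\pi_j^{N_j}=\exp\{-nK_p(q)+o_P(n)\}.$$
The left side is Jeffreys' substitution likelihood, studied by Lavine (1995) and by Hjort and Walker (2009). To exponential order it is thus the only consistent marginal likelihood for two or more quantiles.

The function $K_p$ is the value of a conditional density projection, see Komunjer and Ragusa (2016). Limits such as (2) are known for priors that are assumed to have large support (Ganesh and O'Connell 1999; Grendár and Judge 2009). The essential new implication is from (i) to (ii).

Its proof has two parts. A Poisson thinning identity shows that learning propagates along paths that rescale the current cells. Such paths are related to the universal least favourable submodels of van der Laan and Gruber (2016). We then show that the motions of two planes do not commute, and that their commutators generate every shape. This second part is in the spirit of Chow's (1939) theorem, but it is infinite-dimensional and is proved directly.

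### 3.2 Misspecified levels

A separate Koenker-Bassett fit is consistent at a given level whenever that level is linear. Accordingly, call level $\tau_t$ *protected* if the posterior of $q_t^\theta$ is consistent at every continuous $p\in\mathcal D$ whose $\tau_t$-quantile is a plane.

**Proposition 2.** *Let $T\ge2$, assume (A)–(C), and suppose that $\mathcal X$ has more than $P+1$ points. Then at most one level is protected. If statement (i) of Proposition 1 holds, no level is protected.*

Enlarging the model cannot remove this obstruction. Section 4 shows that one protected level is attainable, and that the condition on $\mathcal X$ is necessary.

### 3.3 Finite-dimensional likelihoods

We next quantify the error of a small model, using only the levels $\tau_1,\tau_2$ and identically distributed errors. Take $T=2$. Let $f_0$ be a continuous positive density that does not depend on $x$, with distribution function $F_0$. A location-scale centre reduces to this case after standardising $Y$.

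Let $\mathcal P_{\rm Lip}$ consist of the densities $p(y)=f_0(y)g(F_0(y))$ for which $\log g$ has Lipschitz constant at most $L=5/\pi_*$. Define the bias of the predictive distribution function $\hat F_n$ at the true quantiles by
$$b_n(p)=\max_{t=1,2}\Big|\mathbb E_p\int\hat F_n(q_t^p|x)\,G(dx)-\tau_t\Big|,\qquad \bar b_n=\sup_{p\in\mathcal P_{\rm Lip}}\ \max_{n/2\le k\le2n}b_k(p).$$
If the $f_\theta$ are uniformly bounded, $b_n(p)$ is at most a constant times the expected posterior error of the planes.

Let $d_H^2(f,h)=\int(\sqrt f-\sqrt h)^2$. Following Le Cam (1973), say that the model has *dimension at most $d$ at resolution $r_0$* if, for all $r\ge r_0$, its intersection with any Hellinger ball of radius $2r$ can be covered by $e^d$ balls of radius $r$.

**Proposition 3.** *There are constants $c,C>0$, depending only on $\tau_1,\tau_2$, with the following properties.*

*(a) Let $d\ge1$ and $n\ge Cd^3$. Suppose that the model has dimension at most $d$ at resolution $c/d$, and that*
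$$\Pi\{d_{KL}(f_0,f_\theta)\le c/d^2\}\ge\exp(-cn/d^2).$$
*Then $\bar b_n\ge c/d^2$.*

*(b) Rescale $f_0$ on $k$ fixed intervals of equal $f_0$-probability, with a uniform Dirichlet prior on their masses. If $n\ge 8Ck^3\log(3k)$, this model satisfies the hypotheses of (a) with $d=2k$, and $\bar b_n\le C/d^2$.*

The bound is non-asymptotic, so the prior may change with $n$. Under the prior mass condition, a bias of order $n^{-1/2}$ requires a dimension of order at least $n^{1/4}$, and that order suffices.

## 4 Examples

### 4.1 A single level

Take asymmetric Laplace errors for the level $\tau_1$, and a prior with positive density on the coefficients. Conditions (B) and (C) hold for any set of levels, with parallel planes. Convexity of the check loss makes the level $\tau_1$ protected, see Sriram et al. (2013). Yet the prior learns only asymmetric Laplace densities. Thus Proposition 1 fails for $T=1$, and the bound of one protected level in Proposition 2 is attained.

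### 4.2 A consistent prior

For each integer $k$, choose a countable $L^1$-dense subset of $\{p\in\mathcal P:|\log(p/f_0)|\le k\}$. Give positive mass to every chosen density. Every $p\in\mathcal P$ is then in the Kullback-Leibler support, so (i)–(iii) hold. If $\mathcal X$ has exactly $P+1$ points, then $\mathcal P=\mathcal D$ and this prior protects all levels.

### 4.3 Finite pyramids

The likelihood of Rodrigues et al. (2016) rescales a normal density on each cell, with mean $\mu_x$ and standard deviation $\sigma_x$ affine in $x$. Their prior satisfies (C) with $f_0$ standard normal. We show that (i) fails for every fixed $T\ge2$ and every design satisfying (A).

Take four consecutive unit intervals $I_1,\dots,I_4$ strictly below the first quantile of $f_0$. Redistribute the mass of $f_0$ among them to obtain $p\in\mathcal P$ under which $I_1$ has mass $\delta>0$ more than $I_2$, and $I_4$ has mass $\delta$ more than $I_3$. For $B\subset\mathcal X$ put
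$$\psi_B(x,y)=1_B(x)(1_{I_1}-1_{I_2})(y)+1_{B^c}(x)(1_{I_4}-1_{I_3})(y),$$
so that $\int\psi_Bp=\delta$.

Suppose that $q_1^\theta$ lies above the four intervals, and let $B=\{x:\mu_x\ge\sup I_2\}$. The normal density is monotone on each side of its mean, so $\int\psi_Bf_\theta\le0$. Half-spaces form a Vapnik-Chervonenkis class and hence have a finite $\delta/2$-net in $L^1(G)$. Therefore $\int\psi_{B'}f_\theta\le\delta/2$ for some $B'$ in this net.

Under (ii) and (iii), the posterior at $p$ would concentrate on values of $\theta$ with planes near $q^p$ and with all these finitely many integrals near $\delta$. There are no such values.

### 4.4 Models that are linear at further levels

Suppose that $\mathcal X$ has more than $P+1$ points, that (A)–(C) hold with $T\ge2$, and that the prior also makes one further quantile linear. The perturbation (8) in the Appendix gives a continuous $p\in\mathcal P$ for which this quantile is not a plane. By Lemma 5, applied with the further level included, $p$ is not learned. Hence (i) fails.

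Whenever (C) holds, this covers the priors of Tokdar and Kadane (2012), Reich and Smith (2013) and Yang and Tokdar (2017), as well as regression with infinite pyramids.

## 5 Discussion

With one quantile level, a Bayesian can use a small working likelihood and ignore the rest of the distribution. With two levels this is impossible. Consistency requires learning the full conditional density, and it fixes the marginal likelihood of the planes to exponential order. That likelihood ties the levels together, so a consistent joint posterior cannot opt out of sharing information between them. The product pseudo-likelihood of Sriram et al. (2016) escapes these conclusions because it is not a density.

Proposition 1 concerns a fixed prior, and so does not conflict with consistency results for pyramids of growing depth. It does not describe the posterior on the $n^{-1/2}$ scale. Its hypothesis also ranges over distributions that are linear at the $T$ chosen levels. If consistency is required only at distributions that are linear at all levels, Proposition 3 still applies. For unsaturated designs, we do not know whether the prior must then learn that entire smaller class.

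## References

Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 85–91. Springer.

Chow, W.-L. (1939). Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Math. Ann.* 117, 98–105.

Dimitriadis, T., T. Fissler and J. Ziegel (2022). The efficiency gap. arXiv:2010.14146.

Feng, Y., Y. Chen and X. He (2015). Bayesian quantile regression with approximate likelihood. *Bernoulli* 21, 832–850.

Fissler, T. and J. Ziegel (2016). Higher order elicitability and Osband's principle. *Ann. Statist.* 44, 1680–1707.

Ganesh, A. and N. O'Connell (1999). An inverse of Sanov's theorem. *Statist. Probab. Lett.* 42, 201–206.

Gourieroux, C., A. Monfort and A. Trognon (1984). Pseudo maximum likelihood methods: theory. *Econometrica* 52, 681–700.

Grendár, M. and G. Judge (2009). Asymptotic equivalence of empirical likelihood and Bayesian MAP. *Ann. Statist.* 37, 2445–2457.

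Han, D., G. Kobayashi and S. Sugasawa (2026). Robust Bayesian quantile regression: targeted and calibrated posterior inference. arXiv:2608.25186.

Hjort, N. L. and S. G. Walker (2009). Quantile pyramids for Bayesian nonparametrics. *Ann. Statist.* 37, 105–131.

Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica* 46, 33–50.

Komunjer, I. (2005). Quasi-maximum likelihood estimation for conditional quantiles. *J. Econometrics* 128, 137–164.

Komunjer, I. and G. Ragusa (2016). Existence and characterization of conditional density projections. *Econometric Theory* 32, 947–987.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

Lavine, M. (1995). On an approximate likelihood for quantiles. *Biometrika* 82, 220–222.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

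Reich, B. J. and L. B. Smith (2013). Bayesian quantile regression for censored data. *Biometrics* 69, 651–660.

Rodrigues, T., J.-L. Dortet-Bernadet and Y. Fan (2016). Pyramid quantile regression. arXiv:1606.05407.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 10–26.

Sriram, K., R. V. Ramamoorthi and P. Ghosh (2013). Posterior consistency of Bayesian quantile regression based on the misspecified asymmetric Laplace density. *Bayesian Anal.* 8, 479–504.

Sriram, K., R. V. Ramamoorthi and P. Ghosh (2016). On Bayesian quantile regression using a pseudo-joint asymmetric Laplace likelihood. *Sankhya A* 78, 87–104.

Tokdar, S. T. and J. B. Kadane (2012). Simultaneous linear quantile regression: a semiparametric Bayesian approach. *Bayesian Anal.* 7, 51–72.

van der Laan, M. and S. Gruber (2016). One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *Int. J. Biostat.* 12, 351–378.

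Yang, Y. and S. T. Tokdar (2017). Joint estimation of quantile planes over arbitrary predictor spaces. *J. Amer. Statist. Assoc.* 112, 1107–1120.

Yu, K. and R. A. Moyeed (2001). Bayesian quantile regression. *Statist. Probab. Lett.* 54, 437–447.

## Appendix

The five lemmas below hold for every $T\ge1$. Put $R(\lambda,p)=\mathbb E R_N(p)$, where $N$ is Poisson with mean $\lambda$. Since $R_n(p)$ is non-negative and non-decreasing in $n$, the prior learns $p$ if and only if $R(\lambda,p)=o(\lambda)$.

A *cell path* is a family $(p_s)_{0\le s\le1}$ in $\mathcal P$ of the form
$$\log p_s=\log p_0+\int_0^sv_r\,dr,$$
where $v$ is measurable, $|v|\le V<\infty$, and $v_s(x,\cdot)$ is constant on each cell of $p_s$ at $x$.

**Lemma 1.** *Suppose that $R_n(f_0)=O(n)$. For a cell path put $w_s=V-v_s\in[0,2V]$ and $\lambda_s=\lambda e^{V(1-s)}$. Then*
$$R(\lambda,p_1)=R(\lambda e^V,p_0)-\int_0^1\lambda_s\,\mathbb E_s\Big[\int w_sp_s\log\frac{p_s}{\hat f_N}\Big]ds,\tag{3}$$
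*where under $\mathbb E_s$ the data are a sample from $p_s$ of Poisson size $N$ with mean $\lambda_s$.*

*Proof.* Let $L_n=\log(f_0^{(n)}/m_n)$. It is symmetric in the observations, and $\mathbb E_{f_0}|L_n|\le R_n(f_0)+2=O(n)$. We have
$$R(\lambda_s,p_s)=\int\lambda_sp_s\log\frac{p_s}{f_0}+e^{-\lambda_s}\sum_{n\ge0}\frac1{n!}\int L_n\,(\lambda_sp_s)^{\otimes n}.$$
The ratios $p_s/f_0$ are uniformly bounded. So both terms are absolutely continuous in $s$, and the series may be differentiated term by term. This is the usual perturbation formula for Poisson processes (Last and Penrose 2017, Chapter 19).

For almost every $s$ we have $\partial_s(\lambda_sp_s)=-w_s\lambda_sp_s$ and $\int v_sp_s=0$. The first term thus has derivative $-\lambda_s\int w_sp_s\log(p_s/f_0)$. The second has derivative
$$-\lambda_s\int w_sp_s\,\mathbb E_s\big[L_{N+1}(\text{data},(x,y))-L_N(\text{data})\big]=-\lambda_s\int w_sp_s\,\mathbb E_s\log\frac{f_0}{\hat f_N}.$$
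Add the two derivatives and integrate over $s$. $\square$

**Lemma 2.** *Suppose that the posterior is consistent for the planes at every point of a cell path. If $\Pi$ learns $p_0$, then it learns $p_1$.*

*Proof.* Let $e_s(\lambda)=-\mathbb E_s\int w_sp_s\log(p_s/\hat f_N)$. From $a\log(a/b)\ge a-b$ we get
$$e_s(\lambda)\le\mathbb E_s\int w_s(\hat f_N-p_s)\le2V.\tag{4}$$

Fix $s$ and $\eta>0$. Let $\Delta$ be the set of $(x,y)$ within vertical distance $\eta$ of a plane of $p_s$, and let $\sigma=\int_\Delta p_s$. On $\Delta$ use instead the inequality $a\log(a/b)\ge a\log\sigma+a-\sigma b$. This gives
$$e_s(\lambda)\le\mathbb E_s\int_{\Delta^c}w_s\hat f_N-\int w_sp_s+2V\sigma\log(e/\sigma).$$

Suppose that the planes $q^\theta$ are uniformly within $\eta$ of those of $p_s$. At each $x$, the density $f_\theta$ then gives mass at most $\pi_j$ to the part of cell $j$ of $p_s$ outside $\Delta$. Since $w_s$ is non-negative and constant on cells, $\int_{\Delta^c}w_sf_\theta\le\int w_sp_s$.

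The other values of $\theta$ contribute at most $2V$ times their posterior probability, whose expectation tends to zero as $\lambda\to\infty$. Letting $\eta\to0$ gives $\limsup_\lambda e_s(\lambda)\le0$. By (3), (4) and Fatou's lemma, $R(\lambda,p_1)=o(\lambda)$. $\square$

**Lemma 3.** *Let $p,h\in\mathcal D$.*

*(a) If $\Pi$ learns $h$, then $\limsup_{\lambda\to\infty} R(\lambda,p)/\lambda\le d_{KL}(p,h)$.*

*(b) If $\log(h^{(n)}/m_n^A)\le o_P(n)$ under $h$, then $\log(p^{(n)}/m_n^A)\le n\,d_{KL}(p,h)+o_P(n)$ under $p$.*

*Proof.* Take $C\ge2\sup(p/h)$ and $g=(Ch-p)/(C-1)$. Let $D$ and $D'$ be independent Poisson samples with intensities $\lambda p$ and $(C-1)\lambda g$. Their union has intensity $C\lambda h$.

Write $p(D)$ for the likelihood of a sample and $m(D)$ for its marginal likelihood, restricted to $A$ in part (b). Then
$$\log\frac{p(D)}{m(D)}=\log\frac{h(D\cup D')}{m(D\cup D')}+\sum_D\log\frac ph+\sum_{D'}\log\frac gh+\log\Lambda,\qquad\Lambda=\frac{m(D\cup D')}{m(D)g(D')}.$$
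We have $\mathbb E(\Lambda|D)=1$ when $m(D)>0$, and $m(D)>0$ whenever $m(D\cup D')>0$. The two sums have total mean $\lambda\{d_{KL}(p,h)+(C-1)d_{KL}(g,h)\}$. The chi-square bound gives
$$(C-1)\,d_{KL}(g,h)\le\frac1{C-1}\int\frac{(p-h)^2}h.$$

For (a), take expectations, use $\mathbb E\log\Lambda\le0$, and let $\lambda\to\infty$ and then $C\to\infty$.

For (b), the law of large numbers and Markov's inequality give the claim for samples of Poisson size. Now take $\lambda=(1+\varepsilon)n$, so that $N\ge n$ with probability tending to one. On that event, the ratio of $m_N^A/p^{(N)}$ to $m_n^A/p^{(n)}$ has conditional mean one given $N$ and the first $n$ observations. It is therefore $O_P(1)$. Let $\varepsilon\to0$. $\square$

We now construct cell paths by sliding the planes. Let $p\in\mathcal P$ be continuous, and let $q(s)\in\mathcal B$ be piecewise continuously differentiable with $q(0)=q^p$. Assume that different planes sweep disjoint closed regions. Assume also that each plane either rests, or travels at non-zero speed in one direction for all $x$ and $s$. Put $j(t)=t-1$ if plane $t$ descends and $j(t)=t$ otherwise. At each $x$ consider the system
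$$\partial_s\varphi_t=W_{j(t)}\,p(q_t(s)|x)\,\partial_sq_t(s),\qquad W_j=\exp\{(\varphi_j-\varphi_{j+1})/\pi_j\},\tag{5}$$
for $t=1,\dots,T$, with $\varphi_t=0$ at $s=0$ and $\varphi_0=\varphi_{T+1}=0$ throughout.

**Lemma 4.** *Suppose that (5) has a solution that is continuous on $[0,1]\times\mathcal X$. Set $v_s=\partial_s\log W_j$ on cell $j$ of $q(s)$. Then $p_s=p\exp\int_0^sv_r\,dr$ is a cell path with planes $q(s)$. If no plane rests, every $p_s$ is continuous.*

*Proof.* The ratio $p_s(y|x)/W_j$ does not change while $y$ stays in cell $j$. When plane $t$ reaches $y$, the density there is $W_{j(t)}p(y|x)$. Hence the mass $\mu_j$ of cell $j$ satisfies
$$\partial_s(\mu_j/W_j)=(\partial_s\varphi_{j+1}-\partial_s\varphi_j)/W_j=\partial_s(\pi_j/W_j).$$
Thus $\mu_j=\pi_j$ for all $s$.

A point that passes from cell $i$ to cell $j$ at time $r\le s$ has multiplier $W_i(r)W_j(s)/W_j(r)$. A point that has stayed in cell $j$ has multiplier $W_j(s)$. If no plane rests, the crossing time $r$ is continuous in $(x,y)$, and these expressions agree on their common boundaries. $\square$

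**Lemma 5.** *For $p\in\mathcal D$ and non-empty Borel $A\subset\mathcal B$,*
$$\log(m_n^A/p^{(n)})\le-n\inf_AK_p+o_P(n).\tag{6}$$
*If $p\in\mathcal P$, then $K_p$ is bounded away from zero outside each neighbourhood of $q^p$. If $p\in\mathcal D\setminus\mathcal P$ is continuous, then $\inf_{\mathcal B}K_p>0$ and $\Pi$ does not learn $p$.*

*Proof.* Fix $\sigma\in(0,1)$. We first split the set of all planes into finitely many Borel classes with the following property. For each class there is a set of $p$-mass at most $\sigma$, and every point outside this set lies on the same side of all planes in the class.

We prove this with $x$ restricted to any affine subspace, by induction on its dimension, starting from the empty set. Compactify the space of affine functions on the subspace by adding a sphere of directions. Each finite point has a neighbourhood with the required property, since its graph has mass zero.

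Near a direction $a$, all planes have the sign of $a$ and modulus above $1/\eta$ on $\{|a|>\eta\}$. Off $\{a=0\}$, the exceptional set is then contained in $\{0<|a(x)|\le\eta\}\cup\{|y|\ge1/\eta\}$, whose mass vanishes as $\eta\to0$. The induction hypothesis handles $\{a=0\}$. A finite subcover gives the splitting.

Taking products, we can split $A$ into finitely many classes $B$, each with a set $\Delta$ of $p$-mass at most $\sigma$ outside which all members of $B$ define the same cells. Pick $q\in B$. Let $\psi=P_j(q,x)/\pi_j$ on cell $j$ outside $\Delta$, and $\psi=\sigma$ on $\Delta$. If $q^\theta\in B$, then $\int\psi f_\theta\le1+\sigma$. Hence
$$\mathbb E_p\Big[\frac{m_n^B}{p^{(n)}}\prod_{i\le n}\psi(X_i,Y_i)\Big]\le(1+\sigma)^n .$$
Moreover $\int p\log\psi\ge K_p(q)-\sigma\log\{1/(\sigma\pi_*)\}$. Apply Markov's inequality and the law of large numbers, sum over the classes, and let $\sigma\to0$. This proves (6).

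Let $F_p$ be the conditional distribution function of $p$. Pinsker's inequality gives, for each $t$,
$$K_p(q)\ge2\int\{F_p(q_t(x)|x)-\tau_t\}^2G(dx).$$
So if $K_p(q^k)\to0$, then $q^k_t$ converges in $G$-measure to the $\tau_t$-quantile of $p$. The planes form a finite-dimensional space, which is closed under convergence in measure. By (A), the coefficients of $q_t^k$ therefore converge, and the quantile is $G$-almost everywhere a plane. For continuous $p$ it is then a plane on all of $\mathcal X$. Together with (6), this gives the remaining claims. $\square$

### Proof of Proposition 1

**(i) implies (ii).** Say that $p_k\to p$ *boundedly* in $\mathcal P$ if the functions $\log(p_k/f_0)$ are uniformly bounded, $p_k\to p$ almost everywhere, and the planes converge. In that case $d_{KL}(p,p_k)\to0$.

Let $\mathcal L$ be the smallest subset of $\mathcal P$ that contains its continuous learned members and is closed under bounded convergence. Then $f_0\in\mathcal L$, and by Lemma 3(a) every member of $\mathcal L$ is learned. We prove that $\mathcal L=\mathcal P$.

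*Step 1: moving one plane.* Let $p\in\mathcal P$. Let $\ell$ be a plane lying, for all $x$, strictly inside one of the two cells adjacent to $q_t^p$. Call that cell the donor, and the other adjacent cell the receiver. Let $\nu$ be the ratio of the donor's mass to the receiver's. Suppressing $x$, let $S(y)$ be the fraction of the donor's mass that lies beyond $y$, as seen from $q_t^p$.

The *move* of plane $t$ to $\ell$ multiplies $p$ by
$$\begin{cases}S(\ell)^{\nu}&\text{on the receiver},\\ S(\ell)^{\nu}S(y)^{-\nu-1}&\text{between }q_t^p\text{ and }\ell,\\ S(\ell)^{-1}&\text{on the rest of the donor},\end{cases}\tag{7}$$
and leaves the other cells unchanged. Integration shows that the result is in $\mathcal P$, with $\ell$ as its $t$-th plane.

Moving the plane back restores $p$. Indeed, the return move has exponent $1/\nu$ and fraction $\{S(\ell)/S(y)\}^\nu$ on the swept region, so its multipliers are the reciprocals of those in (7).

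We claim that moves preserve $\mathcal L$. First let $p$ be continuous and learned. If plane $t$ travels linearly to $\ell$ while the others rest, (5) is solved by the donor multiplier $1/S(q_t(s))$ and the receiver multiplier $S(q_t(s))^\nu$. The end point is then (7).

Now let each of the other planes rise by $\varepsilon s$. The right side of (5) is smooth in $\varphi$ and continuous in $(s,x,\varepsilon)$. So for small $\varepsilon$ the solution exists on $[0,1]\times\mathcal X$, and it converges uniformly as $\varepsilon\to0$. By Lemma 4 these paths consist of continuous densities. By (i) and Lemma 2 their end points are learned. The end points converge boundedly to the moved density, which therefore lies in $\mathcal L$.

Finally, (7) is continuous under bounded convergence. Hence the set of $p\in\mathcal L$ all of whose moves lie in $\mathcal L$ is closed. By minimality it equals $\mathcal L$.

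*Step 2: a commutator.* Since $T\ge2$, there is a bounded cell $(q_j,q_{j+1}]$. Take planes $q_j<\ell<r<q_{j+1}$. Let $\alpha,\kappa,\gamma$ be the fractions of the cell's mass in the three resulting pieces, from bottom to top.

Define $p'$ by multiplying $p$ by $\kappa/(1-\alpha)$ on the bottom piece and by $1/(1-\alpha)$ on the top piece. The new fractions satisfy
$$\alpha'+\gamma'=\alpha+\gamma,\qquad 1-\gamma'=\frac\kappa{1-\alpha},\qquad\frac{\gamma'}{\alpha'}=\frac1\kappa\cdot\frac\gamma\alpha .$$
In particular $p'\in\mathcal P$.

Starting from $p$, move $q_j$ to $\ell$ and then $q_{j+1}$ to $r$. Starting from $p'$, make these two moves in the opposite order. In both cases the density on the bottom piece is $p$ just before that piece is swept. In both cases the density on the top piece is $p/(1-\alpha)$ just before it is swept. So the functions $S$ agree on the swept regions. The middle piece ends with density $p/\kappa$ in both cases, and by (7) the two final densities are equal.

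Since moves are reversible, $p\in\mathcal L$ if and only if $p'\in\mathcal L$. Thus, without leaving $\mathcal L$, we may multiply or divide the odds $\gamma/\alpha$ by $\kappa$. This leaves the middle piece and the other cells unchanged, and rescales the two outer pieces by factors that depend only on $x$.

*Step 3: tilting by a function of $x$.* Fix $M>1$ and horizontal planes $-M=z_1<\dots<z_{T-1}<-M+1$ and $z_T=M$. Let $\mathcal P_M$ consist of the members of $\mathcal P$ that have these planes and are proportional to $f_0(\cdot|x)$ on each of the two outer cells. Put $\mathcal L_M=\mathcal L\cap\mathcal P_M$.

Fix an inner cell and a constant $r$ in its interior. The *tilt by $u$ at $r$* multiplies a density by $e^{u(x)}$ on the part of the cell above $r$, and then renormalises the cell at each $x$. Let $U$ be the set of bounded measurable $u$ such that the tilts by $u$ and by $-u$, at every $r$, preserve $\mathcal L_M$. Then $U$ is an additive group, closed under bounded $G$-almost everywhere convergence.

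Let $a>1$ be affine and let $p\in\mathcal L_M$. For small $\varepsilon$, cut the cell at $r-\varepsilon a(x)$, $r-\varepsilon$ and $r$. Call the four fractions $\alpha,\kappa_1,\kappa_2,\gamma$, from bottom to top.

Apply Step 2 with the planes $r-\varepsilon a$ and $r$, multiplying the odds by $\kappa_1+\kappa_2$. The new bottom fraction $\alpha_1$ tends to one uniformly as $\varepsilon\to0$. Then apply Step 2 with the planes $r-\varepsilon$ and $r$, dividing the odds by $\kappa_2$. The odds of the part above $r$ to the part below $r-\varepsilon$ are now
$$\frac\gamma\alpha\cdot\frac{\kappa_1+\kappa_2}{\kappa_2}\cdot\frac{\alpha_1}{\alpha_1+\kappa_1}.$$
Since $p$ is bounded above and below on the cell, these odds are bounded above and below uniformly in $x$ and small $\varepsilon$. So are the total multipliers on all four pieces.

By Lebesgue's differentiation theorem and Fubini's theorem, for almost every $r$ we have $(\kappa_1+\kappa_2)/\kappa_2\to a(x)$ for $G$-almost every $x$. For such $r$, the final densities converge boundedly to the tilt of $p$ by $\log a$. This tilt is therefore in $\mathcal L_M$, and closedness extends the conclusion to every $r$. The mirror construction above $r$ gives the tilt by $-\log a$. Hence $\log a\in U$. Taking differences, $U$ contains the logarithm of every positive affine function.

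Let $\ell$ be any affine function and $k\ge1$. The $k$-th forward difference of $s\mapsto\log(1+s\ell)$ at zero, with small step $\varepsilon$, belongs to $U$. It equals
$$\varepsilon^k\{(-1)^{k-1}(k-1)!\,\ell^k+O(\varepsilon)\}$$
uniformly on $\mathcal X$. Taking integer multiples and limits shows that $U$ contains every real multiple of $\ell^k$. These functions span the polynomials. By the Stone-Weierstrass theorem $U$ contains all continuous functions, and hence all bounded measurable ones.

*Step 4: reaching every density.* Let $h,h'\in\mathcal P_M$. On each inner cell, the dyadic averages of $\log(h'/h)$ in $y$ are step functions with bounded measurable coefficients in $x$. They are uniformly bounded and converge to $\log(h'/h)$ almost everywhere. Up to the normalisation of the cell, each is realised by finitely many tilts. So $\mathcal L_M$ is either empty or all of $\mathcal P_M$.

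Now take $p\in\mathcal P$, and $M$ so large that the planes of $p$ and $f_0$ lie in $(-M+1,M)$. Obtain $p^M$ by replacing $p$, below $-M$ and above $M$, by multiples of $f_0$ with the same masses at each $x$. Then $p^M\to p$ boundedly as $M\to\infty$.

Move planes $1,\dots,T-1$ down to $z_1,\dots,z_{T-1}$ in that order, and then move plane $T$ up to $z_T$. This takes both $f_0$ and $p^M$ into $\mathcal P_M$. The image of $f_0$ lies in $\mathcal L_M$, so $\mathcal L_M=\mathcal P_M$. Reversing the moves gives $p^M\in\mathcal L$, and hence $p\in\mathcal L$.

**(ii) implies (iii).** The upper bound is (6). For $h\in\mathcal P$, statement (ii) gives $\log(h^{(n)}/m_n)=o_P(n)$. By Lemma 5 the posterior is then consistent for the planes at $h$.

Let $p\in\mathcal D$, let $A$ be open, and take $q\in A$. Define $h=p\,\pi_j/P_j(q,x)$ on cell $j$ of $q$. Then $h\in\mathcal P$, its planes are $q$, and $d_{KL}(p,h)=K_p(q)$. Consistency at $h$ gives $m_n^A/m_n\to1$ in probability under $h$. Lemma 3(b) now yields
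$$\log(m_n^A/p^{(n)})\ge-nK_p(q)-o_P(n)$$
under $p$. Since $q\in A$ is arbitrary, (iii) follows.

**(iii) implies (i).** Apply (2) to the complement of a closed ball around $q^p$, and use Lemma 5 together with $K_p(q^p)=0$. $\square$

### Proof of Proposition 2

Choose $P+1$ affinely independent points of $\mathcal X$ and a further point $x^*\in\mathcal X$. Let $u$ be continuous, zero at the first $P+1$ points and non-zero at $x^*$. Suppose that a plane $r$ lies strictly inside a cell of $f_0$. Let $\chi\not\equiv0$ be continuous, odd and non-negative on $(0,\infty)$. If its support and amplitude are small enough, then
$$f_1(y|x)=f_0(y|x)+u(x)\chi(y-r(x))\tag{8}$$
is a continuous member of $\mathcal P$. Its mass below $r(x)$ differs from that of $f_0$ exactly where $u(x)\ne0$.

Assume (i) and fix $t$. By reflecting the response if necessary, we may suppose that $t<T$. Regard $\tau_t$ as the only level, and apply to $f_0$ the move (7) from $q_t$ to $\ell=q_t+\varepsilon$. Above $\ell$ the density is divided by $S(\ell)$. So the new $\tau_{t+1}$-quantile $r(x)$ solves
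$$\int_{r(x)}^\infty f_0(y|x)\,dy=(1-\tau_{t+1})S(\ell).$$
For small $\varepsilon$, it lies strictly inside the original cell $t+1$.

If $r$ is not a plane, put $p_0=f_0$. If $r$ is a plane, put $p_0=f_1$, with $f_1$ given by (8). This leaves $S(\ell)$ unchanged. The $\tau_{t+1}$-quantile after the move then agrees with $r$ at $P+1$ affinely independent points but not at $x^*$, so it is not a plane.

In either case $p_0\in\mathcal P$ is learned, by Proposition 1. Its image $p_1$ under the move is continuous and lies outside $\mathcal P$, so it is not learned, by Lemma 5.

By Lemma 4 for the single level $\tau_t$, the move follows a cell path of continuous densities whose $\tau_t$-quantiles are planes. If $\tau_t$ were protected, Lemma 2 for that level would show that $p_1$ is learned. Hence no level is protected.

Finally, suppose that two levels were protected. Then (i) would hold for this pair of levels, and the argument above, with $T=2$, would show that neither is protected. $\square$

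### Proof of Proposition 3

All constants below depend only on $\tau_1$ and $\tau_2$.

*Step 1: a family of short paths.* Let $\rho=\pi_*/10$. Let $\xi$ be piecewise linear on $[0,\rho]$, with $|\xi'|\le1/2$ and $\xi(0)=\xi(\rho)=0$. Start from $f_0$ and raise both planes, prescribing $\varphi_1=s$ and $\varphi_2=s+\xi(s)$ for $0\le s\le\rho$. In terms of $u_t(s)=F_0(q_t(s))$, the system (5) becomes
$$W_0=e^{-s/\pi_0},\quad W_1=e^{-\xi(s)/\pi_1},\quad W_2=e^{(s+\xi(s))/\pi_2},\qquad u_t(s)=\tau_t+\int_0^s\frac{d\varphi_t}{W_t}.$$
We have $u_1(\rho)<\tau_2$ and $u_2(\rho)<1$, so Lemma 4 applies. After time is rescaled to $[0,1]$, we may take $V=1/5$.

Write $p_s=f_0\cdot(g_s\circ F_0)$. The function $g_s$ is continuous and locally constant off the swept intervals. For $r\le s$ it satisfies
$$g_s(u_t(r))=W_t(r)W_{t-1}(s)/W_{t-1}(r).\tag{9}$$
Since $|\partial_r\log(W_t/W_{t-1})|\le2/\pi_*$ and $u_t'\ge e^{-0.15}/2$, every $p_s$ lies in $\mathcal P_{\rm Lip}$.

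Denote the end point by $p^\xi=f_0\cdot(g^\xi\circ F_0)$. We claim that
$$d_H(p^\xi,p^0)\le C_1\|\xi\|_\infty,\qquad\|\xi-\zeta\|_2\le C_1\,d_H(p^\xi,p^\zeta),\tag{10}$$
where $p^0$ corresponds to $\xi=0$.

The final multipliers $W_j(\rho)$ do not depend on $\xi$. Both $u_t(r)$ and the values in (9) change by $O(\|\xi\|_\infty)$ when $\xi$ is replaced by zero. With the Lipschitz bound, this gives the first inequality.

For the second, put $D=\|g^\xi-g^\zeta\|_2$, which is comparable to $d_H(p^\xi,p^\zeta)$. The integral of $g^\xi$ up to $u_1^\xi(r)$ is $\pi_0W_0(\rho)/W_0(r)$, which does not depend on $\xi$. Hence $\sup_r|u_1^\xi(r)-u_1^\zeta(r)|=O(D)$. By (9),
$$\frac{|\xi(r)-\zeta(r)|}{\pi_1}=\big|\log g^\xi(u_1^\xi(r))-\log g^\zeta(u_1^\zeta(r))\big|\le\big|\log g^\xi-\log g^\zeta\big|(u_1^\xi(r))+O(D).$$
Taking $L^2$ norms in $r$ proves (10).

*Step 2: an end point far from the model.* Divide $[0,\rho]$ into $k$ equal intervals. On each, let $\xi$ be either zero or a tent with slopes $\pm1/2$. The Varshamov-Gilbert lemma (Massart 2007, Lemma 4.7) provides at least $e^{k/8}$ binary words of length $k$ at mutual Hamming distance at least $k/4$.

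By (10), the corresponding end points are at mutual distance at least $5\delta$, where $\delta=c_1/k$. They lie within $(2^J-1)\delta$ of $p^0$, for a constant integer $J\ge1$.

Suppose that each of them were within $\delta$ of a model density. The model would then contain $e^{k/8}$ points, separated by $3\delta$, in a ball of radius $2^J\delta$. Its part in that ball is covered by $e^{Jd}$ balls of radius $\delta$, so $k\le8Jd$.

Take $k=\lfloor8Jd\rfloor+1$, and $c$ so small that $c/d\le\delta/4$. Then some end point $p$ is at distance greater than $\delta\ge c_2/d$ from every $f_\theta$.

*Step 3: bounding $R(n,p)$ on both sides.* For $i\ge0$, the shell $\{f_\theta:2^i\delta<d_H(p,f_\theta)\le2^{i+1}\delta\}$ is covered by $e^{3d}$ balls of radius $2^{i-2}\delta$ that meet it. Every $f$ in such a ball satisfies $\int\sqrt{pf}\le\exp(-4^i\delta^2/8)$.

Hellinger balls are convex, so the predictive densities of a prior restricted to one ball stay in that ball. Split the prior according to these balls, and condition successively on the observations. For $n\delta^2\ge8$ this gives
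$$\mathbb E_p\sqrt{m_n/p^{(n)}}\le\sum_{i\ge0}e^{3d-4^in\delta^2/8}\le2e^{3d-n\delta^2/8}.$$
By Jensen's inequality, $R_n(p)\ge n\delta^2/4-6d-2$. This bound is trivial when $n\delta^2<8$. It is linear in $n$, so it also holds for $R(n,p)$.

For the upper bound, apply (3) and (4) along the path to $p$, with $\lambda=n$. Let $w_{s,j}\in[0,2/5]$ be the value of $w_s$ on cell $j$. Then
$$\int w_s(\hat f_N-p_s)=\sum_{t=1}^2(w_{s,t-1}-w_{s,t})\Big\{\int\hat F_N(q_t^{p_s}|x)\,G(dx)-\tau_t\Big\}.$$
We have $n\le\lambda_s\le1.23n$. Chebyshev's inequality bounds the probability that $N\notin[n/2,2n]$ by $5/n$. Using (1) and the prior mass condition, we obtain
$$R(n,p)\le3cn/d^2+n\bar b_n+5.$$
Comparing the two bounds gives
$$\bar b_n\ge\frac{c_2^2/4-3c}{d^2}-\frac{6d+7}n .$$
This proves (a) for $c$ small and $C$ large.

*Step 4: the histogram.* The square roots of the densities in (b) lie in a $k$-dimensional Euclidean space. A volume comparison bounds the dimension of the model by $k\log5\le2k$ at every resolution.

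The event that all $k$ masses exceed $e^{-\eta}/k$ has prior probability $(1-e^{-\eta})^{k-1}$, and on it $d_{KL}(f_0,f_\theta)\le\eta$. Taking $\eta=c/(2k)^2$ gives the prior mass condition for the stated range of $n$.

Let $\Gamma(u)=\int_0^ug$, and let $\Gamma_k$ be its linear interpolant on the grid of mesh $1/k$. At $u=F_0(y)$, the expected predictive distribution function is $\{n\Gamma_k(u)+ku\}/(n+k)$. Since $g$ has Lipschitz constant at most $Le^L$,
$$b_n(p)\le\frac{Le^L}{8k^2}+\frac kn$$
for every $p\in\mathcal P_{\rm Lip}$. This proves (b). $\square$
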